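# How Far Past the Mean-Square Edge of Stability Can a Single Trajectory Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Edge of Stability is defined through a second moment, but it is measured by running one trajectory. For SGD, the two thresholds can differ by an arbitrarily large factor. We show that large momentum reduces this factor to two. Consider momentum $\beta$ with a frozen preconditioner on a strongly convex stochastic quadratic of any dimension, with arbitrary symmetric Hessian noise of finite fourth moment. At batch size $B$, let $\eta_\star(B)$ be the mean-square critical learning rate (LR), and let $\eta_{\rm tr}(B)$ be the LR at which single trajectories begin to diverge. For almost every diagonal preconditioner, as $\beta\to1$ and uniformly in $B$,
$$\eta_\star(B)\le\eta_{\rm tr}(B)\le(1+o(1))\,\eta_\star(2B).$$
Thus a single trajectory gains at most one doubling of the batch size, and the constant 2 is sharp. For noise that is uncorrelated in the Hessian eigenbasis, we also prove a non-asymptotic, dimension-free version with 5 in place of 2.

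## 1 Introduction

Full-batch training tends to run near the largest LR that its local quadratic model can tolerate (Cohen et al., 2021). Cai et al. (2026) extend this Edge of Stability (EoS) to LLM pretraining. They freeze Adam's preconditioner, define the critical LR by mean-square stability, and prove an exact criterion for it.

Their detector, however, simulates one trajectory per LR and records the first explosion, whereas their guarantee concerns an expectation over all batch sequences. They point out that the two thresholds may differ, and give no bound on the difference. A second moment can be dominated by rare sequences, so a typical run may stay bounded long after the mean square has diverged.

We ask how large this difference can be. The answer depends on momentum. Without it, noise can push the state along its own direction, which raises the second moment but lowers the logarithm. With large momentum, every mode oscillates, and the noise is proportional to the position but acts on the velocity. We show that at least half of the energy it injects then becomes typical growth, however it couples the modes.

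**Our Contributions.**

- We prove the displayed bound in every dimension and uniformly in the batch size, under a nonresonance condition that holds for almost every diagonal preconditioner (Theorem 4.1).
- At a fixed batch size, we show that no stable LR lies beyond this bound, and that the bound is attained (Theorem 4.2).
- For uncorrelated noise, we remove the nonresonance condition and all dependence on the dimension (Theorem 4.3).
- We show that no such bound holds over all problems at a fixed momentum (Proposition 4.4).

## 2 Related Work

**Stability of SGD.** Mean-square thresholds were studied by Wu et al. (2018), Ma and Ying (2021) and Mulayoff and Michaeli (2024), and with momentum by Andreyev et al. (2026). Lee et al. (2026) give sufficient conditions for $L^p$ contraction with momentum, for $p>1$. Gürbüzbalaban et al. (2021), Ziyin et al. (2023) and Chemnitz and Engel (2025) study SGD through Lyapunov exponents, and show that almost-sure stability can persist when moments diverge.

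**Random Oscillators.** For one weakly perturbed oscillator, the factor two between typical and mean-square growth is classical (Stratonovich, 1967; Matsuda and Ishii, 1970; Arnold et al., 1986; Pastur and Figotin, 1992). Formulas for two coupled oscillators appear in Ariaratnam and Xie (1992) and Namachchivaya and Van Roessel (1993). For more modes, the leading term is an integral against an invariant measure that is generally not explicit (Khasminskii, 1967; Sadel and Schulz-Baldes, 2010). To our knowledge, it was not known that the one-mode ratio is the worst case for any number of modes and any noise.

**Comparison with Schulz-Baldes (2004).** That work bounds the smallest nonnegative exponent of the Anderson model on a strip. We use its normal form and the same type of nonresonance condition. We instead compare the largest exponent with the second moment, for arbitrary symmetric noise and with explicit errors. The main step is an inequality in a norm weighted by a Perron vector (Appendix B). Two auxiliary lemmas adapt the Thouless formula (Thouless, 1972; Craig and Simon, 1983) and the spectral-gap argument of Furstenberg (1963), whose uniform version for one mode is due to Shubin et al. (1998).

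## 3 Preliminary

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Matrices carry the Frobenius inner product, and $[m_{ij}]$ is the matrix with entries $m_{ij}$.

**Problem Setup.** Let $C=\operatorname{diag}(a_1,\dots,a_d)$, with $0<a_1\le\dots\le a_d=L$, be the preconditioned population Hessian in its eigenbasis. Let $\Delta$ be a symmetric, centered random matrix, not identically zero, with $\mathbb E\|\Delta\|^4<\infty$. The batch Hessians are $H_t=C+\Delta_t$, where each $\Delta_t$ averages $B$ fresh copies of $\Delta$.

Fix $\beta\in[0,1)$ and an LR $\eta$, and omit weight decay. The difference of two runs driven by the same batches obeys
$$x_{t+1}=\big((1+\beta)I-\alpha H_t\big)x_t-\beta x_{t-1},\qquad \alpha=(1-\beta)\eta.\tag{1}$$
Let $F_t$ be the matrix sending $(x_t,x_{t-1})$ to $(x_{t+1},x_t)$.

Choose $K\ge3$ such that
$$\mathbb E(u^\top\Delta v)^4\le K\big(\mathbb E(u^\top\Delta v)^2\big)^2\quad\text{for all }u,v.$$
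Such a $K$ exists because the entries of $\Delta$ span a finite-dimensional space. Expanding the fourth power shows that the same $K$ works for $\Delta_t$.

**The Mean-Square Edge.** Put $c=\frac{1-\beta}{1+\beta}$, $k=\frac{\beta}{1-\beta^2}$ and $\eta_{\det}=2/(cL)$. On symmetric matrices, define $\mathcal VX=\mathbb E[\Delta X\Delta]/B$ and $(\mathcal DX)_{ij}=D_{ij}X_{ij}$, where
$$D_{ij}=\frac{a_i+a_j}{\eta}-c\,a_ia_j+k(a_i-a_j)^2 .$$

**Fact 3.1** (Cai et al., 2026, Appendix F). *The LRs at which all second moments of (1) decay form an interval $(0,\eta_\star(B))\subseteq(0,\eta_{\det})$. For $\eta<\eta_{\det}$, the map $\mathcal D^{-1}\mathcal V$ preserves positive semidefinite matrices, and the following are equivalent:*

1. *$\eta<\eta_\star(B)$;*
2. *$\mathcal D^{-1}\mathcal V$ has spectral radius below one;*
3. *$\langle X,\mathcal VX\rangle<\langle X,\mathcal DX\rangle$ for all symmetric $X\neq0$.*

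**The Trajectory Edge.** A single run is governed by the top Lyapunov exponent
$$\gamma(\eta,B)=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|F_{t-1}\cdots F_0\|,$$
which is also the almost-sure growth rate of the product. If $\gamma<0$, every solution of (1) decays almost surely. If $\gamma>0$, the solution from almost every initial state grows exponentially almost surely.

> **Trajectory edge.** $\eta_{\rm tr}(B)=\inf\{\eta>0:\gamma(\eta,B)>0\}$.

This is the infinite-horizon version of the first exploding LR. By Jensen's inequality, $\gamma<0$ for $\eta<\eta_\star(B)$. Hence $\eta_\star(B)\le\eta_{\rm tr}(B)$.

## 4 Stability of a Single Trajectory

### 4.1 One Doubling of the Batch Size

Let $\mathcal N=\{\nu\in\mathbb Z^d:\sum_i|\nu_i|\in\{2,4\}\}$. We call $C$ *nonresonant* if $\sum_i\nu_i\sqrt{a_i}\ne0$ for all $\nu\in\mathcal N$. In particular, its eigenvalues are distinct.

For any Hessian $H\succ0$, the matrix $P^{-1/2}HP^{-1/2}$ is nonresonant for almost every diagonal $P\succ0$. Indeed, $\prod_{\nu\in\mathcal N}\sum_i\nu_i\sqrt{a_i}$ is a symmetric polynomial in the $a_i$, and therefore a polynomial in the entries of $P^{-1}$. It is nonzero when those entries have widely separated sizes, since the $a_i$ then do too.

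**Theorem 4.1** (One doubling). *Let $C$ be nonresonant and $\varepsilon>0$. There is $\beta_0<1$, depending on $C$, $\varepsilon$ and the law of $\Delta$, such that for all $\beta\in[\beta_0,1)$ and all $B\ge1$,*
$$\eta_\star(B)\le\eta_{\rm tr}(B)\le(1+\varepsilon)\min\{\eta_\star(2B),\,2\eta_\star(B)\}.$$

The theorem covers small batches, where noise sets the edge, large batches, where curvature sets it, and the crossover between them.

### 4.2 Sharpness and Larger LRs

Almost-surely stable LRs need not form an interval. The next result confines all of them.

**Theorem 4.2.** *Let $C$ be nonresonant, and fix $B$ and $\varepsilon\in(0,1)$. For all $\beta$ sufficiently close to one:*

1. *$\gamma(\eta,B)>0$ for every $\eta\ge(1+\varepsilon)\eta_\star(2B)$.*
2. *If $d=1$, then $\gamma(\eta,B)<0$ for every $\eta\le(1-\varepsilon)\eta_\star(2B)$.*

Part 2 is the classical one-oscillator calculation. For $d=1$ we have $\eta_\star(B)=2a_1/(ca_1^2+\mathbb E\Delta^2/B)$, so $\eta_{\rm tr}(B)/\eta_\star(B)\to2$. The constant in Theorem 4.1 is therefore optimal.

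### 4.3 A Dimension-Free Bound

In high dimension, near-resonances are unavoidable. They are harmless for the following class of noise. We call $\Delta$ *uncorrelated* if $\mathbb E\Delta_{ij}\Delta_{lm}=0$ unless $\{i,j\}=\{l,m\}$ or both entries are diagonal. This includes Gaussian least squares, noise that is diagonal in the eigenbasis, and Wigner noise with any variance profile.

**Theorem 4.3.** *There is a universal constant $K_1$ with the following property. Let $\Delta$ be uncorrelated, let $C\succ0$ be arbitrary, and suppose that $\eta=\eta_\star(5B)$ satisfies*
$$K_1K^2\,\frac{1-\beta}{a_1}\le\eta\le\frac1{(1-\beta)L}.$$
*Then $\gamma(\eta,B)>0$. Consequently, $\eta_\star(B)\le\eta_{\rm tr}(B)\le\eta_\star(5B)\le5\eta_\star(B)$.*

The left condition makes every mode oscillate before it is damped. The right condition keeps $\eta$ below a fixed fraction of $\eta_{\det}$.

### 4.4 Large Momentum Is Needed

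**Proposition 4.4.** *Let $d=1$, $C=a\in(0,1]$, and let $\Delta$ be a uniform sign. For every $\beta\in[0,1)$ and all batch sizes $B,B'$,*
$$\eta_{\rm tr}(B)\ge(1-\beta)/8,\qquad \eta_\star(B')\le2aB'.$$

Letting $a\to0$ makes the ratio unbounded at any fixed momentum, including SGD. So $\beta_0$ in Theorem 4.1 must depend on the problem, and the left condition in Theorem 4.3 cannot be dropped.

## 5 Why Momentum Closes the Gap

**The mean-square side.** Write $\sigma_{ij}^2=\mathbb E\Delta_{ij}^2$. Restricting Fact 3.1 to diagonal $X$ leads to
$$R(\eta)=\lambda_{\max}\Big[\frac{\sigma_{ij}^2}{\sqrt{D_{ii}D_{jj}}}\Big],\qquad \bar\eta(B)=\sup\{\eta<\eta_{\det}:R(\eta)<B\}.$$
Since $\eta D_{ii}=a_i(2-c\eta a_i)$ decreases in $\eta$, the ratio $R(\eta)/\eta$ is nondecreasing. By continuity, $R(\bar\eta(B))=B$ whenever $\bar\eta(B)<\eta_{\det}$. Put $r_0=\lambda_{\max}[\sigma_{ij}^2/\sqrt{a_ia_j}]>0$.

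**Lemma 5.1** (The diagonal threshold).

1. *$\eta_\star(B)\le\bar\eta(B)$, and $\bar\eta(jB)\le j\bar\eta(B)$ for integers $j\ge1$. Also $\min\{1/L,1/r_0\}\le\bar\eta(B)\le2B/r_0$.*
2. *If $\Delta$ is uncorrelated, then $\eta_\star(B)=\bar\eta(B)$.*
3. *If the $a_i$ are distinct, then $\eta_\star(B)/\bar\eta(B)\to1$ as $\beta\to1$, uniformly in $B$.*

**Oscillator coordinates.** We call the system *underdamped* if $\beta>0$ and there are angles $\theta_i\in(0,\pi)$ with
$$2\sqrt\beta\cos\theta_i=1+\beta-\alpha a_i.$$
Let $\Theta=\operatorname{diag}(\theta_i)$, $S=\sin\Theta$ and $u_t=\beta^{-t/2}x_t$. Define
$$p_t=S^{-1/2}(\cos\Theta\,u_t-u_{t-1}),\qquad q_t=S^{1/2}u_t,\qquad z_t=p_t+\mathrm iq_t .$$
Substitution turns (1) into a kick followed by a rotation:
$$z_{t+1}=e^{\mathrm i\Theta}(z_t+G_tq_t),\qquad G_t=-\frac{\alpha}{\sqrt\beta}S^{-1/2}\Delta_tS^{-1/2}.\tag{2}$$
The top exponent of (2) is $\gamma-\frac12\log\beta$.

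Let $\mu=\lambda_{\max}[\mathbb E(G_t)_{ij}^2]$. Direct expansion gives
$$\alpha^2D_{ii}=c\big(4\beta\sin^2\theta_i+(1-\beta)^2\big).$$
Hence $\eta<\eta_{\det}$, and monotonicity of the Perron root in the entries gives
$$\frac{4cR(\eta)}B\le\mu\le\Big(1+\frac{(1-\beta)^2}{4\beta\min_i\sin^2\theta_i}\Big)\frac{4cR(\eta)}B.\tag{3}$$
The mean-square edge thus lies near $\mu/2=2c\approx-\log\beta$. The next result shows that trajectories diverge once $\mu/4$ exceeds this level.

**Proposition 5.2** (Typical growth). *Let the system be underdamped. There is a universal constant $K_0$ such that the following hold.*

1. *Let $\delta=\min_{\nu\in\mathcal N}|1-e^{\mathrm i\nu\cdot\theta}|$. If $Kd^4\mu\le\delta$, then*
$$2\gamma-\log\beta\ge\frac\mu4\Big(1-K_0(Kd^4\mu/\delta)^{1/3}\Big).$$
*If $d=1$, then also $2\gamma-\log\beta\le\frac\mu4\big(1+K_0(K\mu/\delta)^{1/3}\big)$.*
2. *Let $\Delta$ be uncorrelated and $\delta'=2\min_{i,j}\{\sin\theta_i,|\sin(\theta_i+\theta_j)|\}$. If $K\mu\le\delta'$, then*
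$$2\gamma-\log\beta\ge\frac\mu8\Big(1-K_0(K\mu/\delta')^{1/3}\Big).$$

Two further lemmas cover LRs outside this regime.

**Lemma 5.3** (Beyond the deterministic edge). *Let $\beta_n\to1$ and $B_n\to\infty$, and let $\mathcal I\subset(4/L,\infty)$ be a compact interval of positive length. For all large $n$, some $\alpha\in\mathcal I$ has $\gamma>0$ at $(\beta_n,B_n)$.*

**Lemma 5.4** (Strong kicks). *Fix $B$ and $\alpha_0>0$. There is $\gamma_0>0$ such that $\gamma-\frac12\log\beta\ge\gamma_0$ for all $\beta\in(0,1)$ and $\alpha\ge\alpha_0$.*

## 6 Conclusion

With large momentum, the edge seen by a single trajectory exceeds the mean-square edge by at most one doubling of the batch size. Our results concern a frozen, positive definite quadratic, without weight decay and over an infinite horizon. Two questions remain. (i) Resonant spectra with correlated noise are not covered, and we do not know whether a universal constant holds there. Resonances can change weak-noise exponents (Kappus and Wegner, 1981). (ii) Theorem 4.3 requires every mode to oscillate, and its constant 5 is not optimized. It would be useful to allow a tail of overdamped modes that carry little noise.

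## References

- Andreyev, Ananthkumar, Walden, Poggio, Beneventano (2026). Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108.
- Ariaratnam, Xie (1992). Lyapunov exponents and stochastic stability of coupled linear systems under real noise excitation. *J. Appl. Mech.* 59.
- Arnold, Papanicolaou, Wihstutz (1986). Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications. *SIAM J. Appl. Math.* 46.
- Cai, Wen, Huang, Liu, Ma, Lyu (2026). Does LLM pre-training typically occur at the edge of stability? arXiv:2610.36778.
- Chemnitz, Engel (2025). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*.
- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Craig, Simon (1983). Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices. *Comm. Math. Phys.* 90.
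- Furstenberg (1963). Noncommuting random products. *Trans. AMS* 108.
- Gürbüzbalaban, Şimşekli, Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
- Kappus, Wegner (1981). Anomaly in the band centre of the one-dimensional Anderson model. *Z. Phys. B* 45.
- Khasminskii (1967). Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12.
- Lee, Zummo, Wu (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.
- Ma, Ying (2021). On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*.
- Matsuda, Ishii (1970). Localization of normal modes and energy transport in the disordered harmonic chain. *Prog. Theor. Phys. Suppl.* 45.
- Mulayoff, Michaeli (2024). Exact mean square linear stability analysis for SGD. *COLT*.
- Namachchivaya, Van Roessel (1993). Maximal Lyapunov exponent and rotation numbers for two coupled oscillators driven by real noise. *J. Stat. Phys.* 71.
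- Pastur, Figotin (1992). *Spectra of Random and Almost-Periodic Operators.* Springer.
- Sadel, Schulz-Baldes (2010). Random Lie group actions on compact manifolds: a perturbative analysis. *Ann. Probab.* 38.
- Schulz-Baldes (2004). Perturbation theory for Lyapunov exponents of an Anderson model on a strip. arXiv:math-ph/0405018.
- Shubin, Vakilian, Wolff (1998). Some harmonic analysis questions suggested by Anderson–Bernoulli models. *GAFA* 8.
- Stratonovich (1967). *Topics in the Theory of Random Noise*, Vol. II. Gordon and Breach.
- Thouless (1972). A relation between the density of states and range of localization for one dimensional random systems. *J. Phys. C* 5.
- Wu, Ma, E (2018). How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*.
- Ziyin, Li, Galanti, Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

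## A Proofs of the Main Results

We use $-\log\beta=2c(1+o(1))$ as $\beta\to1$, together with
$$2-2\cos\theta_i=\frac{\alpha a_i-(1-\sqrt\beta)^2}{\sqrt\beta}.\tag{4}$$
When $\eta$ is bounded away from zero and $\beta\to1$, the right side of (4) is $\alpha a_i(1+o(1))$. In A.1 and A.2, implied constants may depend on $C$, the law of $\Delta$, and parameters declared fixed.

### A.1 Proof of Theorem 4.1

We find an unstable LR slightly above $\bar\eta(2B)$.

**Step 1. Reduction to a sequence.** By Lemma 5.1, it suffices to prove the following for each fixed $\lambda_1>1$: we have $\eta_{\rm tr}(B)\le\lambda_1\bar\eta(2B)$ for all $B$ once $\beta$ is close to one.

Suppose this fails along $\beta_n\to1$ and $B_n$. Put $\bar\eta_n=\bar\eta(2B_n)$. Since $\bar\eta_n\le\eta_{\det}$, we may pass to a subsequence with $(1-\beta_n)\bar\eta_n\to\alpha_\infty\in[0,4/L]$.

**Step 2. The case $\alpha_\infty<4/L$.** For $\nu\in\mathcal N$, consider
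$$\alpha\mapsto\sum_i\nu_i\arccos(1-\alpha a_i/2),\qquad 0<\alpha<4/L.$$
This function is analytic. It is nonconstant, because it equals $\sqrt\alpha\,(\sum_i\nu_i\sqrt{a_i}+o(1))$ near zero. So it takes values in $2\pi\mathbb Z$ at only countably many points. Fix $\lambda\in(1,\lambda_1)$ such that $\lambda\alpha_\infty<4/L$ and $\lambda\alpha_\infty$ is not such a point for any $\nu$.

Take $\eta_n=\lambda\bar\eta_n$, which is bounded below by Lemma 5.1. By (4), the system is underdamped for large $n$.

- If $\alpha_\infty>0$, then $\delta$ is bounded below.
- If $\alpha_\infty=0$, then $\theta_i=\sqrt{\alpha a_i}(1+o(1))$, so $\delta\gtrsim\sqrt\alpha\gtrsim\sqrt{1-\beta}$.

In both cases $2\sin\theta_i\ge\delta\gtrsim\sqrt{1-\beta}$.

Since $\bar\eta_n<\eta_{\det}$, we have $R(\bar\eta_n)=2B_n$, and so $R(\eta_n)\ge2\lambda B_n$. The ratios $D_{ii}(\eta_n)/D_{ii}(\bar\eta_n)$ are bounded below, so $R(\eta_n)\lesssim B_n$. Now (3) gives $8\lambda c\le\mu\lesssim c$, and hence $\mu/\delta\to0$. By Proposition 5.2(1),
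$$2\gamma\ge\log\beta+2\lambda c\,(1-o(1))>0$$
for large $n$. This is a contradiction.

**Step 3. The case $\alpha_\infty=4/L$.** Here $\bar\eta_n\to\infty$, so $B_n\to\infty$ by Lemma 5.1(1). Apply Lemma 5.3 with $\mathcal I\subset(4/L,4\lambda_1/L)$. For large $n$ it gives an unstable LR below $\lambda_1\bar\eta_n$, again a contradiction. ∎

### A.2 Proof of Theorem 4.2

Fix $\lambda>1$. By Lemma 5.1(3), we may replace $\eta_\star(2B)$ by $\bar\eta(2B)$. This quantity is bounded above and below, so $R(\bar\eta(2B))=2B$ for $\beta$ near one.

**Step 1. Instability.** Let $\eta\ge\lambda\bar\eta(2B)$, and first suppose $\alpha\le\alpha_0$. If $\alpha_0$ and $1-\beta$ are small, (4) shows that the system is underdamped and $\theta_i/\sqrt{\alpha a_i}$ is uniformly close to one. Thus $\delta\gtrsim\sqrt\alpha$. The definition of $G_t$ gives $\mu\lesssim\alpha$, so $\mu/\delta\lesssim\sqrt{\alpha_0}$.

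By (3), $\mu\ge8\lambda c$. Fix $\alpha_0$ small enough that Proposition 5.2(1) yields $2\gamma\ge\log\beta+(1+\lambda)c$. This is positive for $\beta$ near one.

For $\alpha\ge\alpha_0$, Lemma 5.4 gives $\gamma\ge\gamma_0+\frac12\log\beta$, which is also positive for $\beta$ near one.

**Step 2. Stability for $d=1$.** Below $\eta_\star(B)$ we already have $\gamma<0$. For $\eta_\star(B)\le\eta\le\bar\eta(2B)/\lambda$, we have $R(\eta)\le2B/\lambda$ and $\delta\gtrsim\sqrt{1-\beta}$. Then (3) gives $\mu\le(1+o(1))\,8c/\lambda$. The upper bound in Proposition 5.2(1) gives
$$2\gamma\le\log\beta+(1+o(1))\,2c/\lambda<0$$
uniformly on this range. ∎

### A.3 Proof of Theorem 4.3

All implied constants here are universal. The hypothesis reads
$$K_1K^2(1-\beta)^2\le\alpha a_i\le1\quad\text{for all }i.$$
So $\beta$ is close to one when $K_1$ is large, and $\eta<\eta_{\det}$. By Lemma 5.1(2), $R(\eta)=5B$. Moreover,
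$$4\beta-(1+\beta-\alpha a_i)^2=\alpha a_i\big(2(1+\beta)-\alpha a_i\big)-(1-\beta)^2\ge(K_1K^2-1)(1-\beta)^2 .$$
The system is therefore underdamped, and the left side equals $4\beta\sin^2\theta_i$.

Since $\cos\theta_i\ge\sqrt\beta/2$, we have $\theta_i\le2\pi/5$. Hence $\delta'\ge\min_i\sin\theta_i\gtrsim\sqrt{K_1}\,K(1-\beta)$. By (3), $20c\le\mu\le40c$, so $K\mu/\delta'\lesssim K_1^{-1/2}$.

For large $K_1$, Proposition 5.2(2) gives $2\gamma-\log\beta\ge2.4c$, while $-\log\beta\le2.1c$. Thus $\gamma>0$. The remaining inequalities follow from Lemma 5.1. ∎

### A.4 Proof of Proposition 4.4

The formula after Theorem 4.2 gives $\eta_\star(B')\le2aB'$.

Let $\eta\le(1-\beta)/8$. Since $H_t\le2$, we have $\alpha H_t\le(1-\sqrt\beta)^2$, and so $1+\beta-\alpha H_t\ge2\sqrt\beta$. The cone $\{x_{t-1}\ge0,\ x_t\ge\sqrt\beta\,x_{t-1}\}$ is then invariant under (1).

From any initial state in this cone, $\mathbb E|x_t|=\mathbb Ex_t$. This solves the noise-free recurrence, which decays exponentially because $\eta<\eta_{\det}$. The cone spans the plane, so $\mathbb E\|F_{t-1}\cdots F_0\|$ decays exponentially and $\gamma<0$. ∎

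## B Proof of the Typical-Growth Bound

All implied constants in this appendix are universal. We first reduce the growth of the logarithm to an average along the noise-free rotation.

**Lemma B.1** (Averaging). *Let $z_{t+1}=e^{\mathrm i\Theta}(z_t+A_tq_t)$, where $q_t=\operatorname{Im}z_t$ and the $A_t$ are i.i.d. copies of a centered real matrix $A$. Suppose that $\mathbb E|Aq|^2\le m|q|^2$ and $\mathbb E|Aq|^4\le Km^2|q|^4$ for all $q$. For $z=p+\mathrm iq\neq0$, put*
$$g(z)=\frac{\mathbb E|Aq|^2}{|z|^2}-\frac{2\,\mathbb E(p^\top Aq)^2}{|z|^4}.$$
*If $|z_0|=1$ and $nm\le1$, then*
$$\frac1n\,\mathbb E\log|z_n|^2=\frac1n\sum_{t<n}g(e^{\mathrm it\Theta}z_0)+O\big(m\sqrt{Knm}\big).$$

*Proof.* **Step 1. One kick.** Let $|z|=1$ and $\xi=Aq$. Define
$$\ell=\log|z+\xi|^2-2p^\top\xi-|\xi|^2+2(p^\top\xi)^2.$$
If $|\xi|\le\frac12$, Taylor's theorem gives $|\ell|\lesssim|\xi|^3$. Otherwise $q\ne0$. The kick is real, so $|q|\le|z+\xi|\le1+|\xi|$, and therefore $|\ell|\lesssim|\xi|^3(1+\log(1/|q|))$.

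By Cauchy–Schwarz, $\mathbb E|\xi|^3\le\sqrt K\,m^{3/2}|q|^3$. Since $|q|^3\log(1/|q|)$ is bounded and $\mathbb E\xi=0$,
$$\mathbb E\big[\log|z_{t+1}|^2-\log|z_t|^2\,\big|\,z_t\big]=g(z_t)+O(\sqrt K\,m^{3/2}).$$

**Step 2. Removing the noise from $g(z_t)$.** On the unit sphere, the maps $z\mapsto(\mathbb E|Aq|^2)^{1/2}$ and $z\mapsto(\mathbb E(p^\top Aq)^2)^{1/2}$ are bounded by $\sqrt m$ and are $2\sqrt m$-Lipschitz. As $g$ is scale invariant, $|g(z)-g(z')|\lesssim m|z-z'|$ whenever $|z'|=1$.

We have $\mathbb Ez_t=e^{\mathrm it\Theta}z_0$ and $\mathbb E|z_t|^2\le(1+m)^t$. Thus $\mathbb E|z_t-e^{\mathrm it\Theta}z_0|^2\le2tm$ for $t\le n$. Summing Step 1 over $t<n$ proves the lemma. ∎

*Proof of Proposition 5.2.* The idea is to weight the modes so that each one injects energy at the same rate. The loss from taking logarithms is then a quadratic form on the simplex, which we bound at every point.

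**Step 1. Perron weights.** Join $i$ and $j$ when $\sigma_{ij}>0$. Each connected component spans an invariant subspace of (2). Restrict to a component whose Perron root is $\mu$; this can only lower the top exponent.

Let $w>0$ be the Perron vector of $[\mathbb E(G_t)_{ij}^2]$ on this component, and let $W=\operatorname{diag}(w)$. Replacing $z$ by $W^{1/2}z$ gives the system of Lemma B.1 with $A_t=W^{1/2}G_tW^{-1/2}$. The numbers $\pi_{ij}=\mathbb EA_{ij}^2/\mu$ satisfy
$$\sum_i\pi_{ij}=1\quad\text{for every }j.\tag{5}$$
So $\mathbb EA^\top A$ has constant diagonal $\mu$, and we may take $m=d\mu$. For uncorrelated noise $\mathbb EA^\top A=\mu I$, and we take $m=\mu$.

Each coordinate of $Aq$ has the form $u^\top\Delta_tv$. Minkowski's inequality then gives $(\mathbb E|Aq|^4)^{1/2}\le\sqrt K\,\mathbb E|Aq|^2$, as Lemma B.1 requires.

For a unit vector, write $z_j=\sqrt{J_j}\,e^{\mathrm i\phi_j}$, so that $\sum_jJ_j=1$. The rotation fixes $J$ and adds $\theta$ to $\phi$. In the bounds below, label the modes so that $J_1\ge J_2\ge\cdots$.

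**Step 2. General noise.** As a function of $\phi$, $g$ is a trigonometric polynomial with frequencies in $\mathcal N\cup\{0\}$. By Cauchy–Schwarz, the absolute values of its coefficients sum to at most $3\,\mathbb E\|A\|_F^2\le3m$.

The functions $\cos\phi_i\sin\phi_j$, indexed by ordered pairs, are orthogonal on the torus. Their mean squares are $\frac14$ for $i\ne j$ and $\frac18$ for $i=j$. Hence the constant term of $g$ is $\frac\mu2(1-\kappa)$, where
$$\kappa=\sum_jJ_j\Big(\tfrac12\pi_{jj}J_j+\sum_{i\ne j}\pi_{ij}J_i\Big).$$
By (5), each bracket is a convex combination. It is at most $\max\{J_1/2,J_2\}$ for $j=1$, and at most $J_1$ otherwise. Using $J_2\le1-J_1$,
$$\kappa\le\max\Big\{J_1-\tfrac12J_1^2,\ 2J_1(1-J_1)\Big\}\le\tfrac12 .$$
So the constant term is at least $\mu/4$, with equality when $d=1$.

**Step 3. Uncorrelated noise.** Now $\mathbb E|Aq|^2=\mu\sum_jJ_j\sin^2\phi_j$, and
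$$\mathbb E(p^\top Aq)^2=\mathbb E\Big(\sum_jA_{jj}p_jq_j\Big)^2+\sum_{i<j}\mathbb E(A_{ij}p_iq_j+A_{ji}p_jq_i)^2 .$$
By Jensen's inequality, the first term is at most $\frac\mu4\sum_j\pi_{jj}J_j\sin^22\phi_j$.

For a pair $i<j$, put $A_\pm=(A_{ij}\pm A_{ji})/2$. Then
$$\begin{aligned}(A_{ij}p_iq_j+A_{ji}p_jq_i)^2&=J_iJ_j\big(A_+\sin(\phi_i+\phi_j)+A_-\sin(\phi_j-\phi_i)\big)^2\\&\le J_iJ_j\big(A_+^2\sin^2(\phi_i+\phi_j)+A_-^2+A_+A_-(\cos2\phi_i-\cos2\phi_j)\big).\end{aligned}$$
Symmetry of $G_t$ gives $A_{ij}A_{ji}\ge0$, so $\frac12A_+^2+A_-^2\le\frac38(A_{ij}^2+A_{ji}^2)$.

Thus $g$ is bounded below by a trigonometric polynomial whose nonzero frequencies are $\pm2e_j$ and $\pm2(e_i+e_j)$. Its coefficients have absolute sum $O(\mu)$. Its constant term is at least $\frac\mu2(1-\kappa')$, where
$$\kappa'=\sum_jJ_j\Big(\tfrac12\pi_{jj}+\tfrac32\sum_{i\ne j}\pi_{ij}J_i\Big)\le J_1\max\{\tfrac12,\tfrac32J_2\}+(1-J_1)\max\{\tfrac12,\tfrac32J_1\}.$$
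If $J_1\le\frac12$, both maxima are at most $\frac34$. Otherwise the right side is at most $\max\{2J_1-\frac32J_1^2,\ 3J_1(1-J_1)\}\le\frac34$. So the constant term is at least $\mu/8$.

**Step 4. Passing to the exponent.** Write $\delta$ for the relevant gap, $\delta$ or $\delta'$. Put $\zeta=(Km/\delta)^{1/3}\le1$ and $n=\lceil1/(\delta\zeta)\rceil$. Since $\delta\le2$, we have $n\le3/(\delta\zeta)$. Hence $Knm\le3\zeta^2$ and $nm\le1$.

Over $n$ rotations, each nonconstant harmonic above has average at most $2/(n\delta)\le2\zeta$ in modulus. Lemma B.1 therefore gives, for every unit $z_0$,
$$\tfrac1n\,\mathbb E\log|z_n|^2\ge\begin{cases}\mu/4-O(m\zeta)&\text{in part 1},\\ \mu/8-O(m\zeta)&\text{in part 2}.\end{cases}$$
By the Markov property, the same bounds hold at all multiples of $n$. They are therefore lower bounds on $2\gamma-\log\beta$. Substituting $m=d\mu$ or $m=\mu$ gives the stated errors.

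For $d=1$, the same argument gives the upper bound $\mu/4+O(m\zeta)$ for every $z_0$. Average it over $z_0$ on the unit circle. For any $2\times2$ matrix $M$, the circular average of $\log|Mz_0|$ is at least $\log\|M\|-\log2$. So the upper bound also holds for $2\gamma-\log\beta$. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 5.1

**Part 1.** For diagonal $X$, we have $\langle X,\mathcal VX\rangle=\sum_{i,j}\sigma_{ij}^2X_{ii}X_{jj}/B$. So stability requires $R(\eta)<B$, which gives $\eta_\star\le\bar\eta$. The scaling bound follows from $R(\eta/j)\le R(\eta)/j$. Finally, $R(\eta)\ge\eta r_0/2$ for all $\eta<\eta_{\det}$, and $R(\eta)\le\eta r_0$ for $\eta\le1/L$.

**Part 2.** For uncorrelated noise, $\mathcal D^{-1}\mathcal V$ preserves diagonal matrices and has spectral radius $R(\eta)/B$ on them. If $R(\eta)<B$, its powers applied to $I$ tend to zero. The map preserves order, and $-\|X\|I\preceq X\preceq\|X\|I$. So its powers tend to zero on every symmetric $X$, and Fact 3.1 applies.

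**Part 3.** Let $\eta<(1-\varepsilon)\bar\eta(B)$. Put $v=\mathbb E\|\Delta\|^2$ and $h=\min_{i\ne j}|a_i-a_j|$. Then $R(\eta)\le(1-\varepsilon)B$, and $\mathcal V$ has operator norm at most $v/B$. Also
$$D_{ii}\ge\frac{2\varepsilon a_i}\eta\ge\frac{\varepsilon a_1r_0}B,\qquad D_{ij}\ge kh^2\quad(i\ne j).$$
The last bound uses $(a_i+a_j)/\eta\ge ca_ia_j$.

Split $X=Y+Z$ into its diagonal and off-diagonal parts. Since $B\ge1$,
$$B\langle X,(\mathcal D-\mathcal V)X\rangle\ge\varepsilon^2a_1r_0\|Y\|_F^2-2v\|Y\|_F\|Z\|_F+(kh^2-v)\|Z\|_F^2 .$$
As $\beta\to1$, we have $k\to\infty$. The right side then becomes positive definite, and it does not involve $B$. ∎

### C.2 Proof of Lemma 5.3

We show that the exponent has a positive integral over $\alpha\in\mathcal I$.

**Step 1. A determinant with real roots.** Let $X_t$ be the upper left $d\times d$ block of $F_{t-1}\cdots F_0$. Let $\mathbf H=\operatorname{diag}(H_0,\dots,H_{t-1})$. Let $\mathbf T$ be block tridiagonal, with diagonal blocks $(1+\beta)I$ and off-diagonal blocks $-\sqrt\beta I$.

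Successive Schur complements give $\det X_t=\det(\mathbf T-\alpha\mathbf H)$. Also $\mathbf T\succ0$ and $\det\mathbf T=(1+\beta+\dots+\beta^t)^d\ge1$. Let $\tau_1,\dots,\tau_{td}$ be the real eigenvalues of $\mathbf T^{-1/2}\mathbf H\mathbf T^{-1/2}$. Then
$$\frac1t\log\|F_{t-1}\cdots F_0\|\ge\frac1{td}\sum_j\log|1-\alpha\tau_j| .$$

The function $\varphi(\tau)=\int_{\mathcal I}\log|1-\alpha\tau|\,d\alpha$ is continuous and bounded below. The expectation of the left side above lies between $\frac12\log\beta$ and $\mathbb E\log\|F_0\|$. By dominated convergence, we can choose $t_n\ge n$ such that
$$\int_{\mathcal I}\gamma\,d\alpha\ge\int\varphi\,dN_n-\frac1n,$$
where $N_n$ is the expected empirical law of the $\tau_j$ at $(\beta_n,B_n,t_n)$.

**Step 2. The limit law.** By Sylvester's law of inertia, $N_n((s,\infty))$ is the expected fraction of positive eigenvalues of $\mathbf H-s\mathbf T$. Replace each $H_j$ by $C$, and $\beta$ by $1$. This changes the matrix by $o(t_nd)$ in expected squared Frobenius norm.

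By the Hoffman–Wielandt inequality, the expected spectral law of $\mathbf H-s\mathbf T$ converges to the law of $a_i-s(2-2\cos\theta)$. Here $i$ is uniform on $\{1,\dots,d\}$ and $\theta$ is uniform on $(0,\pi)$. That law has no atom at zero. Hence $N_n$ converges weakly to the law of $a_i/(2-2\cos\theta)$.

**Step 3. Positivity.** The classical integral $\psi(E)=\frac1\pi\int_0^\pi\log|E-2\cos\theta|\,d\theta$ vanishes for $|E|\le2$ and is positive otherwise. Since $\varphi$ is continuous and bounded below,
$$\liminf_n\int_{\mathcal I}\gamma\,d\alpha\ge\frac1d\sum_i\int_{\mathcal I}\psi(2-\alpha a_i)\,d\alpha .$$
This is positive because $2-\alpha L<-2$ on $\mathcal I$. ∎

### C.3 Proof of Lemma 5.4

We prove a uniform spectral gap on $L^2(\mathbb R^{2d})$ and convert it into growth. The variables $u_t=\beta^{-t/2}x_t$ evolve by i.i.d. copies of
$$U=\begin{pmatrix}Y&-I\\I&0\end{pmatrix},\qquad Y=\frac{(1+\beta)I-\alpha H_0}{\sqrt\beta}.$$
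These matrices preserve volume, so $\Pi_Uf=f\circ U^{-1}$ is unitary. Put $\mathcal P=\mathbb E\,\Pi_U$.

For an independent copy $U'$, let $Q=Y-Y'$. Then
$$UU'^{-1}=\begin{pmatrix}I&Q\\0&I\end{pmatrix},\qquad U'^{-1}U=\begin{pmatrix}I&0\\-Q&I\end{pmatrix}.\tag{6}$$
Since $\alpha/\sqrt\beta\ge\alpha_0$, there are $s_0,p_0>0$, independent of $\alpha$ and $\beta$, with $\Pr(\|Q\|\ge s_0)\ge p_0$.

**Step 1. An almost invariant function.** Suppose that $\|f\|=1$ and $\|\mathcal P^2f\|^2\ge1-\epsilon$, with $\epsilon\le\frac12$. Put $h=\mathcal Pf$. Then $\|h\|^2\ge1-\epsilon$, so $\mathbb E\|\Pi_Uf-h\|^2\le\epsilon$. Consequently,
$$\mathbb E\|\Pi_{UU'^{-1}}h-h\|^2\le4\epsilon,\qquad\mathbb E\|\Pi_{U'^{-1}U}h-h\|^2=2(\|h\|^2-\|\mathcal Ph\|^2)\le2\epsilon .$$
So for some realization with $\|Q\|\ge s_0$, both shears in (6) move $h$ by at most $\sqrt{6\epsilon/p_0}$.

**Step 2. The gap.** Take a unit eigenvector of this $Q$ with eigenvalue $s$, where $|s|\ge s_0$. Let $(y_1,y_2)$ be the components of the two halves of the state along it. The shears act by
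$$(y_1,y_2)\mapsto(y_1+sy_2,\ y_2),\qquad (y_1,y_2)\mapsto(y_1,\ y_2-sy_1).$$
Let $j=\lceil2/s_0\rceil$. The set $\{|y_1|<|y_2|\}$ and its images under the $j$th and $2j$th powers of the first shear are pairwise disjoint. The same holds for $\{|y_2|<|y_1|\}$ and the second shear.

One of these two sets carries at least half of $\|h\|^2$. One of its two images then carries at most a quarter. Hence
$$2j\sqrt{6\epsilon/p_0}\ge\big(2^{-1/2}-2^{-1}\big)\|h\|.$$
This bounds $\epsilon$ from below. Thus $\|\mathcal P^2\|^2\le1-\epsilon_0$ for some $\epsilon_0>0$ depending only on $s_0$ and $p_0$.

**Step 3. From the gap to the exponent.** Let $r>\gamma-\frac12\log\beta$. Let $f$ and $f_t$ be the indicators of the centered balls of radii $1$ and $e^{rt}$. For large $t$, a product of $t$ copies of $U$ has norm at most $e^{rt}$ with probability at least $\frac12$. Therefore
$$\tfrac12\|f\|^2\le\langle\mathcal P^tf,f_t\rangle\le\|\mathcal P^t\|\,e^{drt}\,\|f\|^2 .$$
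Letting $t\to\infty$ gives $r\ge-\frac1{4d}\log(1-\epsilon_0)$. We take $\gamma_0$ to be this value. ∎
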